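\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[centering]{geometry}
\usepackage{tcolorbox}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[A uniform Cram\'er-von Mises inequality]{A uniform Cram\'er-von Mises inequality\\ and a phase transition at $p=2$}
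\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an isotropic, log-concave random vector in $\R^d$, let $F_x$ be the distribution function of $\inr{X,x}$, and let $F_{m,x}$ be its empirical version, based on $m$ independent copies of $X$. We show that for $1\leq p<\infty$, every $A\subset S^{d-1}$ and $m\geq d^2$,
\[ \E\sup_{x\in A}\|F_{m,x}-F_x\|_{L_p}\sim \frac{1+\Gamma_p(A)}{\sqrt m}, \]
with constants that depend only on $p$. Up to and including $p=2$, the parameter $\Gamma_p(A)$ is equivalent to the gaussian mean-width of $A$. For $p>2$ it is a power of Talagrand's two-parameter functional $\gamma_{\alpha,\beta}(A)$, with the conjugate indices $\alpha=1+2/p$ and $\beta=1+p/2$.

The upper bound comes from a dimension-free deviation inequality for classes of functions that satisfy tail and small ball conditions (in a joint form when $p\geq2$). For subgaussian increments that inequality involves only $\Gamma_p$. For subexponential ones it has a second term, which we show cannot be improved.
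\end{abstract}

\maketitle

\section{Introduction}

There are two classical ways of comparing an empirical distribution function with the true one: Kolmogorov's $L_\infty$ distance, which is the subject of the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality \cite{DKW}, and the $L_2$ distance of Cram\'er and von Mises. For a single light-tailed random variable and a sample of size $m$, both are of order $1/\sqrt m$. This article is about what happens for a whole class of random variables, where the choice of the norm matters a great deal.

Let $X,X_1,\dots,X_m$ be independent, with common law $\mu$, and let $\cH$ be a class of real-valued functions. For $h\in\cH$ put
\[ F_h(t)=\P(h(X)\leq t)\qquad\text{and}\qquad F_{m,h}(t)=\frac1m\sum_{i=1}^m 1_{(-\infty,t]}(h(X_i)). \]
The main example is the class of linear functionals $\inr{\cdot,x}$ indexed by a nonempty set $A\subset S^{d-1}$, $d\geq 2$, where $X$ is isotropic (centred, with identity covariance). In that case we write $F_x$ and $F_{m,x}$. The size of a class will be measured by the following functionals, see \cite[Sections 2.7 and 4.1]{Tal}.

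\begin{definition}
Let $\rho$ be a metric on $\cH$. Subsets $(\cH_s)_{s\geq0}$ of $\cH$ form an \emph{admissible sequence} if $|\cH_0|=1$ and $|\cH_s|\leq 2^{2^s}$. For $\alpha,\beta\geq 1$ set
\[ \gamma_{\alpha,\beta}(\cH)=\inf\sup_{h\in\cH}\Big(\sum_{s\geq0}\big(2^{s/\alpha}\rho(h,\cH_s)\big)^\beta\Big)^{1/\beta}, \]
where the infimum runs over admissible sequences, and put $\gamma_\alpha=\gamma_{\alpha,1}$. Subsets of $\R^d$ carry the Euclidean metric.
\end{definition}

By the majorizing measures theorem \cite{Tal}, $\gamma_2(A)$ is equivalent to the gaussian mean-width of $A$. Bartl and Mendelson \cite{BMgauss,BMdkw} discovered that the uniform DKW inequality is governed not by $\gamma_2$ but, up to logarithmic factors, by $\sqrt{\gamma_1}$, which can be much larger. The $L_1$ distance, on the other hand, is governed by $\gamma_2$ \cite{BMmarg}. So the relevant geometry has to change somewhere between $L_1$ and $L_\infty$.

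\begin{tcolorbox}
\begin{question}\label{qu:main}
Which complexity parameter determines
\[ \sup_{h\in\cH}\|F_{m,h}-F_h\|_{L_p}\qquad\text{for }1<p<\infty? \]
At which $p$ does $\gamma_2$ cease to be the right one, and what replaces it?
\end{question}
\end{tcolorbox}

Here $L_p$ refers to the Lebesgue measure on $\R$. If the densities are bounded, upper bounds pass to the distribution-free norms $L_p(dF_h)$.

\subsection{The current state of the art}

For general classes we are aware of results only at the two endpoints. Suppose that the functions in $\cH$ have mean zero and variance one, and let $\rho$ be the $L_2(\mu)$ distance.

It is shown in \cite{BMdkw} that if the increments are subexponential, the densities are uniformly bounded and $1\leq\gamma_1(\cH)\leq m$, then with probability at least $1-2\exp(-c\Delta m)$,
\begin{equation}\label{eq:BM.infty}
\sup_{h\in\cH}\|F_{m,h}-F_h\|_{L_\infty}\leq\sqrt\Delta\qquad\text{provided that}\quad \Delta\gtrsim\frac{\gamma_1(\cH)}{m}\log^2\Big(\frac{em}{\gamma_1(\cH)}\Big).
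\end{equation}
For gaussian marginals this is optimal up to logarithmic factors \cite{BMgauss}. At the other end, it is shown in \cite{BMmarg} that for a subgaussian class, with the same kind of probability,
\begin{equation}\label{eq:BM.one}
\sup_{h\in\cH}\|F_{m,h}-F_h\|_{L_1}\leq\sqrt\Delta\qquad\text{provided that}\quad \Delta\gtrsim\frac{\gamma_2^2(\cH)+\log^4m}{m}.
\end{equation}
That result needs no densities and extends to some heavy-tailed classes.

Interpolating between the two does not answer Question \ref{qu:main}. Take the gaussian vector and a spherical cap of radius $1/\sqrt d$, for which $\gamma_2\sim1$ and $\gamma_1\sim\sqrt d$. Ignoring logarithms, H\"older's inequality bounds the $L_2$ distance by $d^{1/8}/\sqrt m$. We will see that the truth is $1/\sqrt m$.

\subsection{Log-concave random vectors}

Set
\[ \Gamma_p(\cH)=\begin{cases}\gamma_2(\cH)&\text{if }1\leq p\leq2,\\[2pt] \big(\gamma_{1+\frac2p,\,1+\frac p2}(\cH)\big)^{\frac12+\frac1p}&\text{if }2<p<\infty.\end{cases} \]
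The two cases can be written as one. Let $\theta=\min\{1,\frac12+\frac1p\}$, and let $\bar p=1$ if $p\leq 2$ and $\bar p=p$ if $p>2$. Then
\begin{equation}\label{eq:def.Gamma}
\Gamma_p(\cH)=\inf\sup_{h\in\cH}\Big\|\big(2^{s/2}\rho(h,\cH_s)^\theta\big)_{s\geq0}\Big\|_{\ell_{\bar p}}.
\end{equation}

\begin{tcolorbox}
\begin{theorem}\label{thm:two.sided}
Let $1\leq p<\infty$, let $X$ be isotropic and log-concave in $\R^d$, and let $A\subset S^{d-1}$. For every $m\geq d^2$,
\[ c_1\frac{1+\Gamma_p(A)}{\sqrt m}\leq\E\sup_{x\in A}\|F_{m,x}-F_x\|_{L_p}\leq c_2\frac{1+\Gamma_p(A)}{\sqrt m}, \]
where $c_1,c_2>0$ depend only on $p$. The same is true with $L_p(dF_x)$ in place of $L_p$.
\end{theorem}
\end{tcolorbox}

Thus the Cram\'er-von Mises distance is the last one in the scale that is governed by the mean-width. Two things change once $p>2$: the metric is raised to a power $\theta<1$, and the contributions of the different scales add up in $\ell_p$ rather than in $\ell_1$. The functionals $\gamma_{\alpha,\beta}$ with $\beta>1$ are known mainly as an auxiliary tool in the proofs of matching theorems \cite[Chapter 4]{Tal}. Here they give the exact order of a natural statistic, for every index set.

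\begin{remark}\label{rem:examples}
By volumetric estimates, a cap of radius $\delta\leq1$ has $\Gamma_p\sim\sqrt d\,\delta^\theta$. For $\delta=1/\sqrt d$ this is of order $1$ when $p\leq2$ and of order $d^{\frac14-\frac1{2p}}$ when $p>2$.

Next, let $A$ be the part of the upper hemisphere that lies above an ellipsoid in $\R^{d-1}$ with semi-axes $\frac12\geq a_1\geq a_2\geq\cdots$. Then $\Gamma_p(A)\sim(\sum_ia_i^2)^{1/2}$ for $p\leq2$, whereas $\Gamma_p(A)\sim\max_i\sqrt i\,a_i^{\theta}$ for $p>2$. The last upper estimate follows from Talagrand's ellipsoid theorem, $\gamma_{\alpha,2}\leq c(\alpha)\max_i i^{1/\alpha}a_i$ \cite[Section 4.1]{Tal}. The lower one holds because the ellipsoid contains an $i$-dimensional ball of radius $a_i$.
\end{remark}

\subsection{General classes of functions}

The upper bound in Theorem \ref{thm:two.sided} is derived from a dimension-free inequality. In the next assumption, $\kappa=1$ corresponds to subexponential increments and $\kappa=2$ to subgaussian ones.

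\begin{assumption}\label{ass:main}
Let $\kappa\in\{1,2\}$ and $L,D\geq1$. The class $\cH$ is countable, $\rho\leq L$ is a metric on $\cH$, and for all $h\in\cH$ and $h'\in\cH\setminus\{h\}$:
\begin{enumerate}[(a)]
\item $\E\exp(|h(X)|/L)\leq2$ and $\E\exp\big(|h(X)-h'(X)|^\kappa/\rho(h,h')^\kappa\big)\leq2$.
\item $h(X)$ has a density that is bounded by $D$.
\item (Required only when $p\geq2$.) For every interval $I$ of length $\rho(h,h')$,
\[ \E\,1_I(h(X))\exp\big(|h(X)-h'(X)|^\kappa/\rho(h,h')^\kappa\big)\leq D\rho(h,h'). \]
\end{enumerate}
\end{assumption}

\begin{tcolorbox}
\begin{theorem}\label{thm:class}
Let $1\leq p<\infty$ and let $\cH$ satisfy Assumption \ref{ass:main}. Suppose that
\begin{equation}\label{eq:restriction}
1\geq\Delta\geq c_1\left(\frac{1+\Gamma_p^2(\cH)}{m}+1_{\{\kappa=1\}}\Big(\frac{\gamma_1(\cH)}{m}\Big)^{1+\frac1p}\right).
\end{equation}
Then, with probability at least $1-2\exp(-c_2\Delta m)$,
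\[ \sup_{h\in\cH}\|F_{m,h}-F_h\|_{L_p}\leq\sqrt\Delta. \]
The constants $c_1,c_2>0$ depend only on $p$, $L$ and $D$.
\end{theorem}
\end{tcolorbox}

\begin{corollary}\label{cor:logconcave}
Let $X$ be isotropic and log-concave and let $A\subset S^{d-1}$. Then Theorem \ref{thm:class} holds for the linear functionals indexed by $A$, with $\kappa=1$, the Euclidean metric, and constants that depend only on $p$. If also $\E\exp(\inr{X,x}^2/L_0^2)\leq2$ for all $x\in S^{d-1}$, it holds with $\kappa=2$ and constants that depend only on $p$ and $L_0$.
\end{corollary}

For instance, let $X$ be gaussian or uniformly distributed in $[-\sqrt3,\sqrt3]^d$. Then the Cram\'er-von Mises distances of all the marginals in $A$ are at most $\sqrt\Delta$, with probability at least $1-2\exp(-c\Delta m)$, as soon as $1\geq \Delta\gtrsim(1+\gamma_2^2(A))/m$.

\begin{remark}\label{rem:BM}
Consider the setting of \cite{BMdkw}: the functions have mean zero, variance one and densities bounded by $D$, and $\P(|h-h'|\geq tL\delta)\leq2e^{-t}$ for distinct $h,h'\in\cH\cup\{0\}$, where $\delta=\|h-h'\|_{L_2(\mu)}$. After adjusting the constants, (a) and (b) hold with $\kappa=1$ and $\rho=3L\delta$. So for $p<2$ no further assumption is needed.

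For $p\geq2$ one may use the metric $\rho=6L\delta\log(e^2/\delta)$. Indeed, with $\tau=|h-h'|/(3L\delta)$, the left-hand side in (c) is at most $eD\rho+\E e^{\tau/2}1_{\{\tau>2\log(e^2/\delta)\}}\leq eD\rho+\delta$.
\end{remark}

\subsection{On the need for the second term and for the joint condition}

For log-concave marginals, Theorem \ref{thm:two.sided} identifies $\Gamma_p$ as the right parameter for every set. The second term in \eqref{eq:restriction} is sharp in the worst case.

\begin{lemma}\label{lem:second.term}
Let $1\leq p<\infty$, $m\geq c_1$ and $1\leq\gamma\leq m$. There are $d$ and $A\subset S^{d-1}$ with $\Gamma_p(A)\leq1$ and $\gamma_1(A)\leq c_2\gamma$ such that, if $X$ has independent symmetric exponential coordinates of variance one,
\[ \P\Big(\sup_{x\in A}\|F_{m,x}-F_x\|_{L_p}^2\geq c_3(\gamma/m)^{1+\frac1p}\Big)\geq0.9. \]
Here $c_1,c_2,c_3$ are absolute constants.
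\end{lemma}

Condition (c) says that the tail decay of the increments persists inside thin slabs. It becomes necessary exactly at $p=2$.

\begin{lemma}\label{lem:c.needed}
Let $2\leq p<\infty$ and $K\geq1$. There is a finite class $\cH$ with $\Gamma_p(\cH)\leq c(p)$ that satisfies (a) and (b) with $\kappa=1$, $\rho=c'\|\cdot\|_{L_2(\mu)}$ and absolute constants $c',L,D$, such that for all large $m$,
\[ \P\Big(\sup_{h\in\cH}\|F_{m,h}-F_h\|_{L_p}\geq K/\sqrt m\Big)\geq0.9. \]
\end{lemma}

Finally, no power of $d$ smaller than $d^2$ works in Theorem \ref{thm:two.sided} for all $p$, see Remark \ref{rem:d2}.

\subsection{Related literature, structure, and notation}

\emph{Related literature:} The closest works are \cite{BMgauss,BMdkw,BMmarg}. We include $p=1$ because it costs nothing, but there the role of $\gamma_2$ was already established in \cite{BMmarg}, up to the logarithmic term in \eqref{eq:BM.one}. Wasserstein distances between marginals over the entire sphere are studied in \cite{BMwass,Boe}, and Cram\'er-von Mises statistics that are averaged over directions in \cite{KBW}. For the gaussian vector, $p\leq2$ and the norm $L_p(dF_x)$, the upper bound could also be obtained from \eqref{eq:identity} below and Schechtman's argument in \cite{Sch}, which depends on rotation invariance. Chaining for compositions of two classes appears in \cite{Mau}. The bound there involves the Lipschitz constant of the outer functions, which for our test functions grows with $m$ when $p>1$. Other borrowed ideas are credited where they are used.

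\emph{Structure:} Section \ref{sec:overview} outlines the argument. Theorem \ref{thm:class} is proved in Section \ref{sec:upper}, Corollary \ref{cor:logconcave} and Theorem \ref{thm:two.sided} in Section \ref{sec:logconcave}, and the two lemmas above in Section \ref{sec:assumptions}. Section \ref{sec:application} contains an application to order statistics.

\emph{Notation:} From here on, $c,C$ and the constants implicit in $\lesssim$ and $\sim$ depend only on $p$ and, where these are present, on $L$ and $D$. They are not claimed to be uniform as $p\to2$ or $p\to\infty$. The conjugate indices of $p$ and $\bar p$ are $q$ and $\bar q$. We write $\P f=\E f(X)$, $\P_mf=\frac1m\sum_{i=1}^mf(X_i)$ and
\[ g_h=F_{m,h}-F_h,\qquad R=\sup_{h\in\cH}\|g_h\|_{L_p}. \]

\section{Proof overview}\label{sec:overview}

Let $W$ be the set of locally absolutely continuous $\phi\colon\R\to\R$ with $\phi(0)=0$ and $\|\phi'\|_{L_q}\leq1$. Such functions satisfy $|\phi(t)|\leq|t|^{1/p}\leq1+|t|$. If $\phi\in W$, or if $\phi$ is Lipschitz, integration by parts gives
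\begin{equation}\label{eq:parts}
(\P_m-\P)\phi(h)=-\int_\R\phi'(t)g_h(t)\,dt.
\end{equation}
Hence $R$ is the supremum of the empirical process indexed by $\{\phi(h):\phi\in W,\,h\in\cH\}$, and we chain in $\phi$ and $h$ at the same time.

\vspace{0.5em}\noindent
\emph{Step 1: The variance of a link.} If $\rho(h,h')\sim2^j$, the $L_2(\mu)$ norm of $\phi(h)-\phi(h')$ is at most $b_j(\phi)2^{j\theta}$ with $b_j(\phi)\lesssim1$. For $p\leq2$ a single smooth $\phi$ is extremal at all scales. For $p>2$ the extremal $\phi$ at scale $2^j$ is a steep ramp of width $2^j$, and one function cannot serve many scales: $\sum_jb_j^q(\phi)\lesssim1$. By duality, this produces the $\ell_p$ norm in \eqref{eq:def.Gamma}.

\vspace{0.5em}\noindent
\emph{Step 2: A self-bounding argument.} The functions in $W$ are too steep for the links to concentrate according to their variance. However, $g_h$ cannot decrease faster than at rate $D$. So if its norm is large, it is normed by some $\phi$ whose slopes are dominated by a power of a Lipschitz function $v$. When $\kappa=1$ we only need the resulting bound on $\phi'$. When $\kappa=2$ we normalise each link by an empirical moment of $v$, and by \eqref{eq:parts} that moment is controlled by $R$ itself. The outcome is that $R\geq\sqrt\Delta$ forces $R\lesssim\eps(\sqrt\Delta+R)$ for a small $\eps$, which is absurd.

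\vspace{0.5em}\noindent
\emph{Step 3: The lower bound.} A majorizing measures theorem yields an admissible sequence for the ridge functions $\phi(\inr{\cdot,x})$. We keep their directions and discard their profiles. Then, for each $x$, we test the sequence against a combination of ramps whose widths are the distances from $x$ to these sets of directions.

\section{Proof of the deviation inequality}\label{sec:upper}

Passing to a finite subset at most doubles $\Gamma_p$ and $\gamma_1$: move each point of an admissible sequence to the nearest point of the subset. Since $\cH$ is countable, we may therefore assume that it is finite, and in particular that $R<\infty$. Set
\[ \eta=\sqrt\Delta,\qquad r_*=\eta^{p/(p+1)},\qquad M=r_*^{-1/q},\qquad B=r_*^{\theta-1}, \]
so that $M,B\geq1$ and $Mr_*^2=r_*^{1+1/p}=\eta$. Also put $T=1+L\log m$ and $\chi(t)=(|t|-T+1)_+$.

\subsection{Preliminary estimates}

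Let $V$ be the set of $\eta^{-1}$-Lipschitz functions $v\colon\R\to[0,\infty)$ with $\|v\|_{L_p}\leq1$. If $v(t)=a$, then $v\geq a/2$ on an interval of length $a\eta$. Thus $a^{p+1}\eta\leq2^p$, and
\begin{equation}\label{eq:v.bounded}
v\leq2r_*^{-1/p},\qquad v^{p-1}\leq2^{p-1}M.
\end{equation}
Let $\Phi$ consist of those $\phi\in W$ whose derivative is supported in $[-T,T]$ and for which there is $v=v_\phi\in V$ with
\begin{equation}\label{eq:def.Phi}
|\phi(a)-\phi(b)|\leq|a-b|\,v^{p-1}(a)\qquad\text{for all }a,b\in\R.
\end{equation}
When $p=1$, $v^{p-1}$ is understood to be $1$.

\begin{lemma}\label{lem:norming}
There is $c_0=c_0(p,D)>0$ such that for every sample and every $h\in\cH$ with $\|g_h\|_{L_p}\geq\eta$, some $\phi\in\Phi$ satisfies
\[ c_0\|g_h\|_{L_p}\leq(\P_m-\P)\phi(h)+(\P_m+\P)\chi(h). \]
\end{lemma}

\begin{proof}
Write $g=g_h$ and $N=\|g\|_{L_p}$, and let $\mathcal M$ be the centred Hardy-Littlewood maximal operator. Assume first that $p>1$. The function
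\[ G(t)=\sup_{s\in\R}\big(|g(s)|-D|t-s|\big)_+ \]
is $D$-Lipschitz and dominates $|g|$. As $F_{m,h}$ is non-decreasing and $F_h$ is $D$-Lipschitz, $|g(s)|=a$ implies that $|g|\geq a/2$ on an interval of length $a/(2D)$ with endpoint $s$. If $a>D|t-s|$, that interval lies within distance $3a/(2D)$ of $t$, and so $\mathcal Mg(t)\geq a/12$. Therefore $G\leq12\mathcal Mg$.

Let $k=\max\{1,p-1\}$ and $w=(\mathcal M(G^k))^{1/k}$. By Minkowski's inequality, $w$ is a supremum of $D$-Lipschitz functions. Since $k<p$, the maximal theorem (in $L_{p/k}$ and in $L_p$) gives $\|w\|_{L_p}\leq KN$ for some $K=K(p,D)\geq D$. Hence $v=w/(KN)$ belongs to $V$. Set
\[ \psi=-\tfrac12\sgn(g)\big(|g|/(KN)\big)^{p-1}. \]
Then $\|\psi\|_{L_q}\leq1$ and $-\int\psi g=c_0N$, where $c_0=\frac12K^{1-p}$. By Jensen's inequality, the integral of $|\psi|$ over $[a-r,a+r]$ is at most $rv^{p-1}(a)$ for every $r>0$. If $p=1$, these three properties are obvious for $\psi=-\frac12\sgn(g)$.

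It follows that $\phi(t)=\int_0^t\psi1_{[-T,T]}$ belongs to $\Phi$. The remainder $\tilde\phi(t)=\int_0^t\psi-\phi(t)$ satisfies $|\tilde\phi(t)|\leq(|t|-T)_+^{1/p}\leq\chi(t)$, and by \eqref{eq:parts}, $c_0N=(\P_m-\P)(\phi+\tilde\phi)(h)$.
\end{proof}

\begin{lemma}\label{lem:self}
For every sample, $v\in V$ and $h\in\cH$, we have $\P_mv^{2p-2}(h)\lesssim B^2(1+R/\eta)$.
\end{lemma}

\begin{proof}
By (b), $\P v^p(h)\leq D$. Moreover $\|(v^p)'\|_{L_q}\leq p/\eta$, so \eqref{eq:parts} gives $\P_mv^p(h)\leq D+pR/\eta$. If $p\leq2$ then $v^{2p-2}\leq1+v^p$. If $p>2$ then, by \eqref{eq:v.bounded}, $v^{2p-2}\lesssim r_*^{2/p-1}v^p=B^2v^p$.
\end{proof}

We also need a crude version of the classical entropy estimate for Sobolev balls.

\begin{lemma}\label{lem:entropy}
Let $W'\subset W$ and $s\geq0$. There is a subset of $W'$ of cardinality at most $2^{2^s}$ that contains, for each $\phi\in W'$, an element $\phi_s$ with
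\[ |\phi(t)-\phi_s(t)|\lesssim2^{-3s/4}(1+t^2)\qquad\text{for all }t\in\R. \]
\end{lemma}

\begin{proof}
Let $\eps\in(0,1]$ and $u(t)=\phi(t)/(1+t^2)$. Then $|u|\leq2$, $u$ vanishes at infinity, and $|u'(t)|\leq(|\phi'(t)|+3)/(1+t^2)$. By H\"older's inequality, the integral of $|u'|$ is at most $C$ over $\R$, and at most $C\eps$ over $\{|t|\geq1/\eps\}$ and over any interval of length $\eps^p$.

Write $u=u_+-u_-$, where $u_\pm(t)=\int_{-\infty}^t(u')_\pm$. The values of $\lfloor u_\pm/\eps\rfloor$ on the grid $\eps^p\Z\cap[-2/\eps,2/\eps]$ determine $u$ up to a uniform error of order $\eps$. They form two monotone sequences of length at most $5\eps^{-p-1}$, with integer values in $[0,C/\eps]$. The number of such pairs is at most $(6\eps^{-p-1})^{2C/\eps}\leq2^{C'\eps^{-4/3}}$. Take $\eps=(C'2^{-s})^{3/4}$ and pick one element of $W'$ for each pair that occurs. If this value of $\eps$ exceeds $1$, a single element will do.
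\end{proof}

\subsection{An increment inequality}

Fix distinct $h,h'\in\cH$, let $r=2^j$ be the smallest integer power of $2$ that is at least $\rho(h,h')$, and set $\tau=|h(X)-h'(X)|/r$. By (a), $\E e^{\tau^\kappa}\leq2$. Put $\xi=\frac{2-p}{2p}$ if $p<2$ and $\xi=\frac12$ otherwise, and consider the seminorm
\[ \sigma(\phi)=\Big(\E\,\big(\phi(h'(X))-\phi(h(X))\big)^2e^{\xi\tau^\kappa}\Big)^{1/2}. \]
The next lemma is the source of the phase transition. For $p>2$ its analytic content is the known embedding of the Sobolev space $\dot W^{1,q}$ in the Besov space $\dot B^\theta_{2,q}$ (see \cite{Jaw}), which we verify directly.

\begin{lemma}\label{lem:variance}
For each $\phi\in\Phi$ there is a sequence $(b_j(\phi))_{j\in\Z}$, which does not depend on $h$ and $h'$, such that $\|(b_j(\phi))_j\|_{\ell_{\bar q}}\lesssim1$ and
\[ \sigma(\phi)\leq b_j(\phi)\,r^\theta. \]
In addition, $\sigma(\phi)\lesssim Br$.
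\end{lemma}

\begin{proof}
Let $Z=\phi(h'(X))-\phi(h(X))$. For $p\leq2$ both claims say that $\sigma(\phi)\lesssim r$.

\noindent\emph{Case 1: $p<2$.} By \eqref{eq:def.Phi}, $Z^2\leq r^2\tau^2v^{2p-2}(h)$. H\"older's inequality, (a) and (b) give
\[ \sigma^2(\phi)\leq r^2\big(\P v^p(h)\big)^{\frac{2p-2}p}\Big(\E\,\tau^{\frac{2p}{2-p}}e^{\tau^\kappa/2}\Big)^{\frac{2-p}p}\lesssim r^2. \]

\noindent\emph{Case 2: $p\geq2$.} Let $I_k=[kr,(k+1)r)$ and $a_k=\int_{I_k}|\phi'|$ for $k\in\Z$. If $h(X)\in I_k$, then
\[ Z^2\leq(2\tau+3)\sum_{|l|\leq\tau+1}a_{k+l}^2\lesssim e^{\tau^\kappa/2}\sum_{l\in\Z}e^{-|l|/4}a_{k+l}^2. \]
Each $I_k$ is covered by two intervals of length $\rho(h,h')$, so by (c), $\E1_{I_k}(h(X))e^{\tau^\kappa}\leq2Dr$. Summing over $k$,
\begin{equation}\label{eq:sigma.a}
\sigma^2(\phi)\lesssim r\|a\|_{\ell_2}^2.
\end{equation}
By the Cauchy-Schwarz inequality and \eqref{eq:v.bounded}, $\|a\|_{\ell_2}^2\leq r\|\phi'\|_{L_2}^2\lesssim rM^{2-q}=rB^2$. This proves the second claim and settles the case $p=2$.

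Let $p>2$, let $\psi^*$ be the non-increasing rearrangement of $|\phi'|$, and put $y_i=2^{i/q}\psi^*(2^i)$ for $i\in\Z$. Then $\sum_iy_i^q\leq2$. Split $|\phi'|$ into its restrictions to a set of measure $r$ on which it is largest and to the complement of that set. This gives
\begin{align*}
\|a\|_{\ell_2}&\leq\int_0^r\psi^*+\Big(r\int_r^\infty(\psi^*)^2\Big)^{1/2}
\leq\sum_{i<j}2^{i/p}y_i+2^{j/2}\sum_{i\geq j}2^{-i(\frac12-\frac1p)}y_i\\
&\leq r^{1/p}\sum_{i\in\Z}2^{-\zeta|i-j|}y_i,
\end{align*}
where $\zeta=\min\{\frac1p,\frac12-\frac1p\}>0$. By \eqref{eq:sigma.a} we may take $b_j(\phi)=C\sum_i2^{-\zeta|i-j|}y_i$, and Young's inequality bounds the $\ell_q$ norm of this sequence.
\end{proof}

The first part of the next lemma is Bernstein's inequality. The second uses an exponential moment with a random compensator, a device from the theory of self-normalised sums \cite{PLS}.

\begin{lemma}\label{lem:increment}
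Let $\phi\in\Phi$, $Z=\phi(h')-\phi(h)$ and $u>0$. With probability at least $1-e^{-u}$,
\begin{equation}\label{eq:inc.1}
(\P_m-\P)Z\lesssim\sigma(\phi)\sqrt{\frac um}+Mr\frac um.
\end{equation}
If $\kappa=2$, then also with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:inc.2}
(\P_m-\P)Z\lesssim Br\sqrt{\frac um}\Big(1+\frac R\eta\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $z\in\R$ and $y\geq0$,
\[ e^{z-y}\leq1+z+\tfrac12z^2e^{(z-y)_+}, \]
as one sees by considering the cases $z\leq0$, $0<z\leq y$ and $z>y$. Suppose that $\lambda>0$ and a function $Y\geq0$ of $X$ satisfy
\begin{equation}\label{eq:compensator}
\lambda Z-Y\leq\xi(1+\tau^\kappa).
\end{equation}
As $e^\xi\leq2$, it follows that $\E e^{\lambda Z-Y}\leq\exp(\lambda\P Z+\lambda^2\sigma^2(\phi))$. By independence and Markov's inequality, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:chernoff}
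(\P_m-\P)Z\leq\lambda\sigma^2(\phi)+\frac{\P_mY}\lambda+\frac u{\lambda m}.
\end{equation}
Recall that $|Z|\leq r\tau v^{p-1}(h)\leq2^{p-1}Mr\tau$. Thus \eqref{eq:compensator} holds with $Y=0$ whenever $\lambda\leq\xi/(2^{p-1}Mr)$, and optimising in $\lambda$ gives \eqref{eq:inc.1}.

If $\kappa=2$, take $Y=\lambda^2r^2v^{2p-2}(h)/(4\xi)$. Then $\lambda Z-Y\leq\xi\tau^2$ for every $\lambda>0$. By Lemmas \ref{lem:self} and \ref{lem:variance}, the first two terms in \eqref{eq:chernoff} are at most $C\lambda B^2r^2(1+R/\eta)$. Choose $\lambda=\sqrt{u/m}/(Br)$.
\end{proof}

\subsection{Setting up the chaining argument}

Write $\Gamma=\Gamma_p(\cH)$ and $\gamma_1=\gamma_1(\cH)$. Let $\eps\in(0,1)$ be a constant that will be fixed at the very end; the implicit constants do not depend on it. If $c_1$ in \eqref{eq:restriction} is large enough in terms of $\eps$, then
\begin{equation}\label{eq:small}
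\frac{1+\Gamma}{\sqrt m}\leq\eps\eta,\qquad\text{and if }\kappa=1,\quad\frac{M\gamma_1}m\leq\eps Mr_*^2=\eps\eta.
\end{equation}

Let $\cH_s$ be the union of the $s$-th sets of two admissible sequences, one almost optimal for $\Gamma$ and one for $\gamma_1$. Thus $|\cH_s|\leq2\cdot2^{2^s}$, and we may assume that $\cH_s=\cH$ for large $s$. Let $\pi_sh$ be a point of $\cH_s$ nearest to $h$. Let $r_s=r_s(h)$ be the smallest integer power of $2$ that is at least $\rho(\pi_sh,\pi_{s+1}h)$, with $r_s=0$ if the two points coincide. Then $r_s\leq2L$, and by the triangle inequality
\[ \big\|(2^{s/2}r_s^\theta)_s\big\|_{\ell_{\bar p}}\lesssim\Gamma,\qquad\sum_s2^sr_s\lesssim\gamma_1. \]
Group the links by their length, setting $\omega_j=\sum_{\{s:\,r_s=2^j\}}2^{s/2}r_s^\theta$. Each of these sums is at most four times its last term, so $\|\omega\|_{\ell_{\bar p}}\lesssim\Gamma$. In particular, for $t>0$,
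\begin{equation}\label{eq:short.links}
\sum_{\{s:\,r_s\leq t\}}2^{s/2}r_s=\sum_{2^j\leq t}\omega_j2^{j(1-\theta)}\lesssim\Gamma t^{1-\theta},
\end{equation}
and when $p>2$,
\begin{equation}\label{eq:long.links}
\sum_{\{s:\,r_s>r_*\}}2^sr_s\leq\sum_{2^j>r_*}\omega_j^22^{-2j/p}\lesssim\Gamma^2r_*^{-2/p}=\frac{\Gamma^2}{M\eta}.
\end{equation}

For $\phi\in\Phi$, let $\phi_s\in\Phi$ be given by Lemma \ref{lem:entropy} with $W'=\Phi$. Let $s_0$ be the largest integer with $2^{s_0}\leq\eps^2\Delta m$; by \eqref{eq:small}, $s_0\geq0$. We have
\begin{equation}\label{eq:chain}
\phi(h)=\phi_{s_0}(\pi_{s_0}h)+\sum_{s\geq s_0}(\phi_{s+1}-\phi_s)(\pi_{s+1}h)+\sum_{s\geq s_0}\big(\phi_s(\pi_{s+1}h)-\phi_s(\pi_sh)\big).
\end{equation}
The convergence is uniform, because functions in $\Phi$ are constant on either side of $[-T,T]$.

At level $s$ there are at most $4\cdot2^{6\cdot2^s}$ quadruples $(\phi_s,\phi_{s+1},\pi_sh,\pi_{s+1}h)$. To each we will apply at most six deviation inequalities, each of which fails with probability at most $e^{-u}$ for $u=2^{s+4}$. They are \eqref{eq:inc.1}, \eqref{eq:inc.2}, and the standard bounds for sums of bounded, subexponential or subgaussian variables \cite[Chapter 2]{Ver}. Since $24\cdot2^{6\cdot2^s}\leq\exp(2^{s+3})$, all of them hold on an event $\Omega$ with
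\[ \P(\Omega)\geq1-\sum_{s\geq s_0}\exp(-2^{s+3})\geq1-2\exp(-4\eps^2\Delta m). \]

\subsection{Going down the chain}

\begin{lemma}\label{lem:chain}
On $\Omega$, for all $\phi\in\Phi$ and $h\in\cH$,
\[ (\P_m-\P)\phi(h)\lesssim\eps(\eta+R)\qquad\text{and}\qquad(\P_m+\P)\chi(h)\lesssim\eps\eta. \]
\end{lemma}

\begin{proof}
We apply $\P_m-\P$ to the three parts of \eqref{eq:chain}, and then turn to $\chi$.

\vspace{0.3em}\noindent\emph{The start.} Since $|\phi_{s_0}(t)|\leq1+|t|$, the variable $\phi_{s_0}(\pi_{s_0}h)$ is subexponential with constant $C$. Its contribution is $\lesssim\sqrt{2^{s_0}/m}\leq\eps\eta$.

\vspace{0.3em}\noindent\emph{Links in which $\phi$ changes.} The function $(\phi_{s+1}-\phi_s)(\pi_{s+1}h)$ has $L_2(\mu)$ norm at most $C2^{-3s/4}$ and is bounded by $CT^22^{-3s/4}$. Use Bernstein's inequality if $2^s\leq m$ and the uniform bound otherwise. Up to a constant, these links contribute at most
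\[ \sum_{s\geq0}2^{-3s/4}\Big(\sqrt{\frac{2^s}m}+T^2\min\Big\{1,\frac{2^s}m\Big\}\Big)\lesssim\frac1{\sqrt m}+\frac{T^2}{m^{3/4}}\lesssim\frac1{\sqrt m}\leq\eps\eta. \]

\vspace{0.3em}\noindent\emph{Links in which $h$ changes.} Only the indices with $r_s>0$ matter. Let $\sigma_s$ be the seminorm associated with the pair $(\pi_sh,\pi_{s+1}h)$. By Lemma \ref{lem:entropy}, (a) and the Cauchy-Schwarz inequality, $\sigma_s(\phi-\phi_s)\lesssim2^{-3s/4}$. Hence Lemma \ref{lem:variance} and H\"older's inequality give
\begin{equation}\label{eq:sum.variance}
\sum_s2^{s/2}\sigma_s(\phi_s)\lesssim1+\sum_j\omega_jb_j(\phi)\lesssim1+\Gamma.
\end{equation}

If $\kappa=1$, use \eqref{eq:inc.1} for every link. By \eqref{eq:sum.variance} and \eqref{eq:small}, the total is $\lesssim(1+\Gamma)/\sqrt m+M\gamma_1/m\leq2\eps\eta$.

If $\kappa=2$ and $p\leq2$, use \eqref{eq:inc.2} for every link. Since $B=1$, the total is $\lesssim(\Gamma/\sqrt m)(1+R/\eta)\leq\eps(\eta+R)$.

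If $\kappa=2$ and $p>2$, use \eqref{eq:inc.2} when $r_s\leq r_*$ and \eqref{eq:inc.1} when $r_s>r_*$. Note that $Br_*^{1-\theta}=1$. By \eqref{eq:short.links}, \eqref{eq:sum.variance} and \eqref{eq:long.links}, the total is at most a constant times
\[ \frac\Gamma{\sqrt m}\Big(1+\frac R\eta\Big)+\frac{1+\Gamma}{\sqrt m}+\frac{\Gamma^2}{m\eta}\lesssim\eps(\eta+R). \]

\vspace{0.3em}\noindent\emph{The function $\chi$.} By (a), $\P\chi(h)\leq2Le^{-(T-1)/L}=2L/m\lesssim\eps\eta$. Write $\chi(h)$ as the sum of $\chi(\pi_{s_0}h)$ and the links $\chi(\pi_{s+1}h)-\chi(\pi_sh)$, $s\geq s_0$. The first term is treated like the start above. As $\chi$ is $1$-Lipschitz, the $s$-th link is subexponential (if $\kappa=1$) or subgaussian (if $\kappa=2$) with constant $r_s$. Therefore
\[ (\P_m-\P)\chi(h)\lesssim\eps\eta+\sum_sr_s\Big(\sqrt{\frac{2^s}m}+1_{\{\kappa=1\}}\frac{2^s}m\Big)\lesssim\eps\eta, \]
by \eqref{eq:short.links} with $t=2L$ and \eqref{eq:small}.
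\end{proof}

\subsection{Putting everything together---proof of Theorem \ref{thm:class}}

Suppose that $R\geq\eta$ for some sample in $\Omega$. Apply Lemma \ref{lem:norming} to a function $h$ with $\|g_h\|_{L_p}=R$. By Lemma \ref{lem:chain},
\[ c_0R\leq C\eps(\eta+R)\leq2C\eps R, \]
which is impossible if $\eps<c_0/(2C)$. For such a choice of $\eps$, $R<\sqrt\Delta$ on $\Omega$. \qed

\section{Log-concave random vectors}\label{sec:logconcave}

In this section $X$ is isotropic and log-concave, and therefore so are its orthogonal projections. We use two known facts. First, by Borell's lemma, $\P(|\inr{X,x}|\geq t)\leq2e^{-ct}$ for $x\in S^{d-1}$ and an absolute constant $c$ (see \cite{AGM}). Second, by \cite[Theorem 5.14]{LV}, an isotropic log-concave density $f$ on $\R^n$ satisfies
\begin{equation}\label{eq:LV}
f(z)\geq2^{-8n}\qquad\text{whenever }\|z\|_2\leq1/9.
\end{equation}
We need \eqref{eq:LV} only for $n=1,2$.

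\subsection{The upper bound}

\begin{proof}[Proof of Corollary \ref{cor:logconcave}]
The map $x\mapsto\|g_x\|_{L_p}$ is continuous, so it is enough to treat finite subsets of $A$. Let $Y$ be the projection of $X$ onto a two-dimensional subspace that contains $x,y\in A$, and let $f$ be its density. By \eqref{eq:LV} and log-concavity, $f\geq2^{-8}\sqrt{f(z)}$ on the disc of radius $1/18$ around $z/2$. Hence
\[ \sqrt{f(z)}\lesssim\P\big(\|Y\|_2\geq\|z\|_2/2-1/18\big), \]
and so $f(z)\leq C\exp(-c\|z\|_2^\kappa)$. The constants are absolute for $\kappa=1$ and depend on $L_0$ for $\kappa=2$.

Consequently, for a large enough constant $K$, we have $\E\exp(\|Y\|_2^\kappa/K^\kappa)\leq2$, and the integral of $f(z)\exp(\|z\|_2^\kappa/K^\kappa)$ along any line is at most a constant. Since $|\inr{X,x-y}|\leq\|x-y\|_2\|Y\|_2$, Assumption \ref{ass:main} holds with $\rho(x,y)=K\|x-y\|_2$.
\end{proof}

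The dimension enters through the following volumetric fact.

\begin{lemma}\label{lem:volume}
Let $A\subset S^{d-1}$ and $\Gamma=\Gamma_p(A)$. Then $\gamma_1(A)\lesssim d\,(\Gamma/\sqrt d)^{1/\theta}$, and there is $A'\subset A$ with $\log|A'|\lesssim d$ and $\Gamma\leq2\Gamma_p(A')$.
\end{lemma}

\begin{proof}
We may assume that $\Gamma>0$. Let $k$ be the smallest integer with $2^k\geq d$, and set
\[ e_s=(2\Gamma2^{-s/2})^{1/\theta}\quad\text{for }s\leq k,\qquad e_s=4e_k2^{-2^{s-k-1}}\quad\text{for }s>k. \]
There is an admissible sequence $(N_s)$ in which each $N_s$ is an $e_s$-net of $A$. For $s\leq k$ this follows from \eqref{eq:def.Gamma}. For $s>k$, note that $A$ is covered by $2^{2^k}$ balls of radius $e_k$, and that a subset of such a ball contains an $e_s$-net of cardinality at most $(4e_k/e_s)^d\leq2^{2^{s-1}}$. Since $\theta>1/2$, we get $\gamma_1(A)\leq\sum_s2^se_s\lesssim2^ke_k$, which is the first claim.

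If $n-k$ is a large enough absolute constant, then $\sum_{s\geq n}2^{s/2}e_s^\theta\leq\Gamma/10$. Put $A'=N_n$. Given an admissible sequence of $A'$, keep it for $s<n$ and use $N_s$ for $s\geq n$. By the subadditivity of $t\mapsto t^\theta$,
\[ \Gamma\leq\Gamma_p(A')+\sum_{s<n}2^{s/2}e_n^\theta+\sum_{s\geq n}2^{s/2}e_s^\theta\leq\Gamma_p(A')+\Gamma/2. \qedhere \]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:two.sided}]
One checks that $(p+1)(1-\frac1{2\theta})\leq2$ and $(p+1)/\theta\leq2p$ for every $p\geq1$. By Lemma \ref{lem:volume},
\[ \gamma_1^{p+1}(A)\lesssim d^2(1+\Gamma)^{2p}\leq m(1+\Gamma)^{2p}. \]
Thus the second term in \eqref{eq:restriction} is dominated by the first, and Corollary \ref{cor:logconcave} applies to every $\Delta\in[\Delta_0,1]$, where $\Delta_0=C(1+\Gamma^2)/m$.

Comparing $F_{m,x}$ and $F_x$ with $1_{[0,\infty)}$ gives $\|g_x\|_{L_p}\leq(\P_m+\P)|\inr{\cdot,x}|^{1/p}\leq3+\P_m\|\cdot\|_2$, and so $\E R^2\lesssim d$. If $\Delta_0\leq1$, tail integration and the Cauchy-Schwarz inequality yield
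\[ \E R\leq\E\min\{R,1\}+\E R1_{\{R>1\}}\lesssim\sqrt{\Delta_0}+\sqrt d\,e^{-cm}\lesssim\sqrt{\Delta_0}. \]
If $\Delta_0>1$ then $d^2\leq m\lesssim1+\Gamma^2\lesssim d$, so $d$ and $m$ are bounded and the claim is trivial. The bound passes to $L_p(dF_x)$ because the densities are bounded.
\end{proof}

\subsection{The lower bound}

Let $J=[-\frac19,\frac19]$ and
\[ E=\sqrt m\,\E\sup_{x\in A}\|g_x1_J\|_{L_p}. \]
By \eqref{eq:LV}, both lower bounds in Theorem \ref{thm:two.sided} follow once we show that $E\gtrsim1+\Gamma_p(A)$.

Let $W_0$ be the set of non-decreasing $\phi\in W$ whose derivative is supported in $J$, and let $\phi^\circ\in W_0$ be the function whose derivative is $1_J$. For $\phi\in W_0$ put
\[ f_{\phi,x}=\phi(\inr{\cdot,x})-\E\phi(\inr{X,x}). \]
Then $|f_{\phi,x}|\leq1$, and by \eqref{eq:parts}, $|\P_mf_{\phi,x}|\leq\|g_x1_J\|_{L_p}$.

The first observation is that a ridge function is far from \emph{every} ridge function in a different direction.

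\begin{lemma}\label{lem:separation}
Let $x,y\in S^{d-1}$ satisfy $\min\{\|x-y\|_2,\|x+y\|_2\}\geq\delta>0$. For every $\phi\in W_0$ and every measurable $\varphi\colon\R\to\R$,
\[ \|\phi(\inr{\cdot,x})-\varphi(\inr{\cdot,y})\|_{L_2(\mu)}\gtrsim\sqrt\delta\,\phi(\delta/100). \]
If $\phi=\phi^\circ$, the left-hand side is $\gtrsim\delta$.
\end{lemma}

\begin{proof}
Replacing $y$ by $-y$ if necessary, write $x=y\cos\alpha+y'\sin\alpha$, where $y'\perp y$ is a unit vector and $\alpha\in(0,\pi/2]$. Then $\sin\alpha\geq\delta/\sqrt2$. Let $a=1/13$. By \eqref{eq:LV}, the density of $(\inr{X,y},\inr{X,y'})$ is bounded below on $[-a,a]^2$. So the square of the norm in question is at least
\[ c\int_{-a}^a\int_{-a}^a\big(\phi(s\cos\alpha+t\sin\alpha)-\varphi(s)\big)^2\,dt\,ds. \]
If $\phi=\phi^\circ$, the argument of $\phi$ stays in $J$, and the inner integral is at least $\frac23a^3\sin^2\alpha$.

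For a general $\phi$, consider $|s|\leq\frac a4\sin\alpha$. The argument of $\phi$ is at least $\frac a4\sin\alpha\geq\delta/100$ for $t\in[a/2,a]$, and is negative for $t\in[-a,-a/2]$. Whatever the value of $\varphi(s)$, the integrand is at least $\frac14\phi^2(\delta/100)$ on one of these two intervals. It remains to integrate over such $s$.
\end{proof}

In place of the central limit theorem we use Talagrand's theorem on Bernoulli processes \cite[Theorem 6.6.1]{Tal}. It states that if $S\subset\R^m$ and $b(S)=\E\sup_{z\in S}\sum_i\eps_iz_i$ for independent symmetric signs $\eps_i$, then
\begin{equation}\label{eq:talagrand}
\gamma_2(S,\|\cdot\|_2)\leq C\Big(b(S)+\sqrt{b(S)\gamma_1(S,\|\cdot\|_\infty)}\Big)
\end{equation}
for an absolute constant $C$.

\begin{lemma}\label{lem:finite.class}
Let $n\geq1$ and let $\cF$ consist of at most $2^{2^n}$ mean-zero functions that are bounded by $1$. Then
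\[ \gamma_2(\cF,L_2(\mu))\lesssim\sqrt m\,\E\sup_{f\in\cF}|\P_mf|+\frac{2^n}{\sqrt m}. \]
\end{lemma}

\begin{proof}
Apply Bernstein's inequality to the functions $(f-f')^2$. By the union bound, with probability at least $3/4$,
\begin{equation}\label{eq:metrics}
\P(f-f')^2\leq2\P_m(f-f')^2+C2^n/m\qquad\text{for all }f,f'\in\cF.
\end{equation}
Let $S=\{(f(X_i)/\sqrt m)_{i=1}^m:f\in\cF\}$. By symmetrization, $\E b(S)\leq2\sqrt m\,\E\sup_f|\P_mf|$. Hence there is a sample for which \eqref{eq:metrics} holds and $b(S)\leq4\sqrt m\,\E\sup_f|\P_mf|$. Clearly $\gamma_1(S,\|\cdot\|_\infty)\lesssim2^n/\sqrt m$, so \eqref{eq:talagrand} gives the desired bound for $\gamma_2(S,\|\cdot\|_2)$.

Lift an almost optimal admissible sequence of $S$ to $\cF$ for $s<n$, and use all of $\cF$ for $s\geq n$. By \eqref{eq:metrics}, the change of metric costs a factor $\sqrt2$ and the additive term $C\sum_{s<n}2^{s/2}\sqrt{2^n/m}\lesssim2^n/\sqrt m$.
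\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:two.sided}]
For a fixed $x$, the variable $\sqrt m\,\P_mf_{\phi^\circ,x}$ has second moment at least $c$, by \eqref{eq:LV}, and fourth moment at most $3$. Thus $E\gtrsim1$, and it suffices to show that $\Gamma_p(A')\lesssim1+E$ for the set $A'$ from Lemma \ref{lem:volume}.

By Lemma \ref{lem:entropy} there is $W_1\subset W_0$ with $\log|W_1|\lesssim d$ that approximates each element of $W_0$ uniformly, up to an error of $Cd^{-3/4}$. Let $\cF=\{f_{\phi,x}:\phi\in W_1,\,x\in A'\}$, and choose $n\geq 1$ with $2^n\sim d$ and $|W_1||A'|\leq2^{2^n}$. Since $m\geq d^2$, Lemma \ref{lem:finite.class} gives $\gamma_2(\cF,L_2(\mu))\lesssim1+E$. Let $(\cF_s)$ be an almost optimal admissible sequence. As $2^{n/2}d^{-3/4}\lesssim1$,
\begin{equation}\label{eq:all.phi}
\sum_{s<n}2^{s/2}\dist_{L_2(\mu)}(f_{\phi,x},\cF_s)\lesssim1+E\qquad\text{for all }\phi\in W_0\text{ and }x\in A'.
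\end{equation}

Every element of $\cF_s$ is a function of $\inr{\cdot,y}$ for some $y\in A'$. Select one such $y$ for each element, and let $A_s$ be the resulting set. Fix $x\in A'$ and put $\delta_s=\dist(x,A_s\cup(-A_s))\leq\sqrt2$. We claim that
\begin{equation}\label{eq:claim}
\big\|(2^{s/2}\delta_s^\theta)_{s<n}\big\|_{\ell_{\bar p}}\lesssim1+E.
\end{equation}
For $p\leq2$ this follows from \eqref{eq:all.phi} and Lemma \ref{lem:separation} with $\phi=\phi^\circ$. For $p>2$, take any $b_s\geq0$ with $\sum_{s<n}b_s^q\leq1$, and define $\phi$ by $\phi(0)=0$ and
\[ \phi'=\max_{s<n}\ b_s(\delta_s/100)^{-1/q}\,1_{[0,\delta_s/100]}, \]
where terms with $\delta_s=0$ are read as zero. Then $\|\phi'\|_{L_q}^q\leq\sum_sb_s^q\leq1$, so $\phi\in W_0$. Moreover, $\phi(\delta_s/100)\geq b_s(\delta_s/100)^{1/p}$ for every $s<n$. By Lemma \ref{lem:separation} and \eqref{eq:all.phi},
\[ \sum_{s<n}b_s2^{s/2}\delta_s^{\frac12+\frac1p}\lesssim1+E. \]
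The sets $A_s$ do not depend on $(b_s)$, so taking the supremum over $(b_s)$ proves \eqref{eq:claim}.

Finally, let $A_0'$ consist of any point of $A'$. For $1\leq s<n$, let $A_s'$ be obtained by moving each point of $A_{s-1}\cup(-A_{s-1})$ to a nearest point of $A'$, and let $A_s'=A'$ for $s\geq n$. This sequence is admissible, and $\dist(x,A_s')\leq2\delta_{s-1}$ for $1\leq s<n$. By \eqref{eq:claim}, $\Gamma_p(A')\lesssim1+E$.
\end{proof}

\section{On the assumptions}\label{sec:assumptions}

\subsection{Proof of Lemma \ref{lem:second.term}}

We use the sets from the counterexamples in \cite{BMdkw},
\[ A=\big\{x_k=\sqrt{1-\delta^2}\,e_1+\delta e_k:2\leq k\leq d\big\}, \]
where $(e_k)$ is the standard basis, with $\delta\leq1/m$ and $d=1+\lceil10e^{4\gamma/\delta}\rceil$. The diameter of $A$ is at most $2\delta$. Hence $\gamma_1(A)\leq c\delta\log d\leq c_2\gamma$ and $\Gamma_p(A)\lesssim\delta^\theta\sqrt{\gamma/\delta}$. Since $\theta>1/2$, we can fix $\delta$ so small that $\Gamma_p(A)\leq1$.

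Let $a=\sqrt{\gamma/m}$ and $I=\{i:0\leq\inr{X_i,e_1}\leq a\}$. Each index belongs to $I$ with probability $\frac12(1-e^{-\sqrt2a})\in[0.37a,0.71a]$, and $am\geq\sqrt m$. So for $m\geq c_1$, with probability at least $0.99$, $am/4\leq|I|\leq am$. Condition on such a realization of the first coordinates.

Call $k\geq2$ \emph{low} if $\inr{X_i,e_k}\leq0$ for all $i$. Call it \emph{high} if $\inr{X_i,e_k}\geq0$ for all $i$ and $\inr{X_i,e_k}\geq2a/\delta$ for $i\in I$. Each of these two events has probability at least
\[ 2^{-m}\exp\big(-2\sqrt2\,a|I|/\delta\big)\geq\exp(-4\gamma/\delta). \]
By independence, with probability at least $0.99$ there are a low $k$ and a high $l$. In that case $\inr{X_i,x_k}\leq\inr{X_i,x_l}$ for all $i$, while $\inr{X_i,x_k}\leq a$ and $\inr{X_i,x_l}\geq2a$ for $i\in I$. Since $F_{x_k}=F_{x_l}$, it follows that $g_{x_k}-g_{x_l}\geq a/4$ on $[a,2a)$. One of the two functions therefore has $L_p$ norm at least $a^{1+1/p}/8$. \qed

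\subsection{Proof of Lemma \ref{lem:c.needed}}

Let $a\in(0,\frac1{10})$, $\delta=a/\log(1/a)$ and $N=\lceil\exp(\delta^{-2\theta})\rceil$. Let $U$ be uniform in $[-1,1]$, let $\eps_1,\dots,\eps_N$ be symmetric signs, all independent, and set
\[ Y=\delta+a1_{\{|U|\leq a\}},\qquad h_k=\beta(U+\eps_kY),\quad1\leq k\leq N, \]
where $\beta\in[1,\sqrt3]$ normalises the variance. The $h_k$ are bounded and have densities bounded by $1$. Since $Y\geq\delta$ and $\E e^{Y/\delta}\leq2e$, we have $\|h_k-h_l\|_{L_2(\mu)}\sim\delta$ for $k\neq l$, and (a) holds. Also, $\Gamma_p(\cH)\lesssim\delta^\theta\sqrt{\log N}\lesssim1$.

Let $\phi\in W$ have derivative $(\beta a)^{-1/q}1_{[-\beta a/2,\beta a/2]}$. On the event $\{|U|\leq a/2,\ \eps_k\neq\eps_l\}$, whose probability is $a/4$, we have $|\phi(h_k)-\phi(h_l)|=(\beta a)^{1/p}$. Thus the variables $\phi(h_k)$, which have the same mean and are bounded by $1$, are $ca^\theta$-separated in $L_2(\mu)$.

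The vector $(\sqrt m(\P_m-\P)\phi(h_k))_{k\leq N}$ converges in distribution to a gaussian vector. By Sudakov's inequality, the expected maximum of the limit is at least $ca^\theta\sqrt{\log N}\geq c\log^\theta(1/a)$. For $a$ small enough, the claim follows from gaussian concentration and \eqref{eq:parts}. \qed

\begin{remark}\label{rem:d2}
Let $p>2$ and $\kappa=2$. In the proof of Lemma \ref{lem:chain} one may use \eqref{eq:inc.2} for all the links in which $h$ changes, along a sequence that is almost optimal for $\gamma_2$. What is needed then, in place of \eqref{eq:small}, is that $(1+B\gamma_2)/\sqrt m\leq\eps\eta$. As $\eta/B=r_*^{3/2}$, the conclusion of Theorem \ref{thm:class} also holds when
\[ 1\geq\Delta\gtrsim\frac1m+\Big(\frac{\gamma_2^2(\cH)}m\Big)^{\frac{2(p+1)}{3p}}. \]
Now fix a large $K$ and let $d$ be large in terms of $K$. Take the gaussian vector, a cap $A$ whose radius satisfies $\sqrt d\,\delta^\theta=K$, and $m=\lceil d/(K\delta)\rceil$. Then $\Gamma_p(A)\sim K$ and $\gamma_2^2(A)/m\sim K\delta^3$. Integrating the tail as in Section \ref{sec:logconcave},
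\[ \E R\lesssim\big(K^{-1}+K^{-\frac{p-2}{6p}}\big)\frac{\Gamma_p(A)}{\sqrt m},\qquad\text{although}\quad m\geq c(p,K)\,d^{\,2-\frac2{p+2}}. \]
So the lower bound in Theorem \ref{thm:two.sided} is false if $d^2$ is replaced by $d^\beta$ with $\beta<2-\frac2{p+2}$.
\end{remark}

\section{Application: The location of the order statistics}\label{sec:application}

A theme of \cite{BMgauss,BMmarg} is that the non-decreasing rearrangement $(h_i^\sharp)_{i=1}^m$ of $(h(X_i))_{i=1}^m$ is close to the vector of quantiles of $h(X)$, uniformly in the class. On the probability scale, the error in $\ell_p$ is
\[ \mathcal E_p(h)=\Big(\frac1m\sum_{i=1}^m\Big|F_h(h_i^\sharp)-\frac im\Big|^p\Big)^{1/p}. \]

\begin{corollary}
In the setting of Theorem \ref{thm:class}, with probability at least $1-2\exp(-c_2\Delta m)$, $\sup_{h\in\cH}\mathcal E_p(h)\lesssim\sqrt\Delta$. In the setting of Theorem \ref{thm:two.sided}, if $m\geq\max\{d^2,c(p)\}$ then
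\[ \E\sup_{x\in A}\mathcal E_p(\inr{\cdot,x})\sim\frac{1+\Gamma_p(A)}{\sqrt m}. \]
\end{corollary}

\begin{proof}
Let $U_i=F_h(h_i^\sharp)$ and $\Theta(t)=\sgn(t)|t|^{p+1}/(p+1)$. Substituting $u=F_h(t)$ and integrating between consecutive $U_i$ gives the classical identity
\begin{equation}\label{eq:identity}
\int_\R|g_h|^p\,dF_h=\sum_{i=1}^m\Big(\Theta\big(U_i-\tfrac{i-1}m\big)-\Theta\big(U_i-\tfrac im\big)\Big)=\sum_{i=1}^m\int_{(i-1)/m}^{i/m}|U_i-u|^p\,du.
\end{equation}
Hence $\mathcal E_p(h)$ and $\|g_h\|_{L_p(dF_h)}$ differ by at most $1/m$, and the two theorems apply.
\end{proof}

\end{document}
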